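# Boosting by Majority for Symmetric Matrices: The Missing Factor in the DefiniteBoost Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

We study boosting when the weights form a density matrix and the hypotheses are symmetric matrices that need not commute. Tsuda, Rätsch and Warmuth bounded the dual objective of DefiniteBoost by a product $\prod_t\rho_t$. This also bounds the error, which for a uniform start is the fraction of nonpositive eigenvalues of the combined hypothesis. We determine exactly which twice continuously differentiable potentials can replace the exponential in the key step of their proof, and derive two new updates. The first takes bounded adaptive steps and has a variance budget $V$ fixed in advance. When the budget is spent, its error is $O(V^{-1/2}\prod_t\rho_t)$. The second assumes eigenvalues in $[-1,1]$, a known edge and a known even number of rounds. Its error is at most $4.47$ times the binomial tail that boost-by-majority attains for scalar weights. For eigenvalues in $[-1,1]$, high dimension and hypotheses supplied by an adversarial oracle, both bounds are optimal up to a constant (the first for large $V$), and DefiniteBoost is not.

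## 1 Introduction

Several learning problems ask for a *density matrix* $W$, a positive semidefinite $d\times d$ matrix of trace one, that satisfies symmetric linear constraints $\operatorname{tr}(WC)\le 0$. The *DefiniteBoost* algorithm of Tsuda, Rätsch and Warmuth [17] treats one constraint per round. Starting from a positive definite $W_0$, it selects a constraint $C_t$ with violation, or *edge*, $r_t$ and takes a step $\alpha_t$. Their Theorem 4.1 bounds the dual objective:

$$D_T:=\operatorname{tr}\exp\Big(\log W_0-\sum_{t\le T}\alpha_tC_t\Big)\le\prod_{t\le T}\rho_t. \tag{1}$$

Here $\rho_t=\sqrt{1-r_t^2}$ when the eigenvalue range is $[-1,1]$.

The dual objective is a surrogate for a count of eigenvalues. For a threshold $\theta$, define

$$\mathrm{err}_T=e^{-\theta}\cdot\#\Big\{\text{eigenvalues of }\sum_{t\le T}\alpha_tC_t-\log W_0\text{ that are at most }\theta\Big\},$$

so that $\mathrm{err}_T\le D_T$. For $W_0=I/d$ and $\theta=\ln d$, this is the fraction of nonpositive eigenvalues of $\sum_t\alpha_tC_t$. It is the training error when the matrices are diagonal. Once it falls below $1/d$, the combination certifies that the constraints are infeasible.

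For scalar weights the product is not the best error bound. Freund's boost-by-majority algorithm [7] attains a binomial tail when the edge is known; see [14] for a generalization and [8] for an adaptive variant. The gain corresponds to the "missing factor" in Hoeffding's inequality [4, 15]. For matrices, the usual analyses [1, 3, 17] rest on the Golden–Thompson inequality, which concerns only the exponential. The closest earlier work is by Gong, Li, Wang and Zhang [9]. They extend the key trace inequality to potentials built from exponentials by a Laplace transform, and observe that convexity alone is not enough. As Section 4.2 shows, mixtures of exponentials do not recover the missing factor.

We prove that this trace inequality holds exactly when the second derivative of the potential is nonnegative and convex. Our main result, Theorem 4.1, then strengthens (1) to

$$(1-\eta)\,D_T+c\,\eta\,\frac{\sqrt V}{K}\,\mathrm{err}_T\le\prod_{t\le T}\rho_t. \tag{2}$$

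Here $c>0$ is an absolute constant, $\eta\in[0,1]$ is a parameter of the update, and $K\ge1$ bounds the steps. The round $T$ is the one in which a preset budget $V$ is spent. The case $\eta=0$ is DefiniteBoost with its bound (1). Every fixed $\eta>0$ improves the error bound by a factor of order $\sqrt V/K$. We also give a version with explicit constants, and lower bounds.

In terms of rounds the gain is of second order: the bound $2\ln d/\epsilon^2$ for reaching violation $\epsilon$ becomes $(2\ln d-\ln\ln d+O(1))/\epsilon^2$. Better powers of $\epsilon$ are known for methods that combine all constraints in every round ([12], and [11] for the diagonal case). We keep to the boosting model, in which a round supplies one constraint.

## 2 A Trace Inequality for General Potentials

Functions act on symmetric matrices through their eigenvalues, and $S+a$ stands for $S+aI$. Call $\Phi\in C^2(\mathbb R)$ *admissible* if $\Phi''$ is nonnegative and convex. Examples are $e^{-x}$, $(1-x)_+^3$ and all even powers. Shifts and nonnegative combinations preserve admissibility.

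**Lemma 2.1** *A function $\Phi\in C^2(\mathbb R)$ is admissible if and only if*

$$\operatorname{tr}\Phi(S+C)\le\operatorname{tr}\Big[\frac{b-C}{b-a}\,\Phi(S+a)\Big]+\operatorname{tr}\Big[\frac{C-a}{b-a}\,\Phi(S+b)\Big] \tag{3}$$

*in every dimension, for all $a<b$ and all symmetric $S,C$ with $aI\preceq C\preceq bI$.*

For $\Phi(x)=e^{-x}$, this is the combination of the Golden–Thompson and Jensen inequalities used in [17]. For $a=-b$, it is the one-sided Jensen trace inequality of [9]. Comparing divided differences with second derivatives, as we do below, is a familiar way to bound Hessians of trace functions [10]. We use it to fix the sign of a mixed derivative, which gives a bound for finite steps with no remainder.

**Proof** Let $\Phi$ be admissible. The left side of (3) is convex in $C$, because $\Phi$ is convex, and the right side is affine in $C$. The matrix $(C-a)/(b-a)$ is a convex combination of orthogonal projections. So we may assume $C=bP+aQ$, where $P$ is a projection and $Q=I-P$.

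Put $G(u,w)=\operatorname{tr}[P\,\Phi'(S+uP+wQ)]$. Work in an eigenbasis of $S+uP+wQ$, with eigenvalues $x_i$. Let $\Gamma_{ij}$ be the mean of $\Phi''$ on the interval between $x_i$ and $x_j$, with $\Gamma_{ij}=\Phi''(x_i)$ if they coincide. We have $Q_{ij}=\delta_{ij}-P_{ij}$ and $P_{ii}=\sum_jP_{ij}^2$. The Daleckii–Krein formula for the derivative of a matrix function [5, Theorem V.3.3] therefore gives

$$\partial_wG=\sum_{i,j}\Gamma_{ij}P_{ij}Q_{ij}=\sum_{i,j}P_{ij}^2\Big(\frac{\Phi''(x_i)+\Phi''(x_j)}2-\Gamma_{ij}\Big).$$

Each bracket is nonnegative, since $\Phi''$ lies below its chords. Hence

$$\operatorname{tr}\Phi(S+C)-\operatorname{tr}\Phi(S+a)=\int_a^bG(u,a)\,du\le\int_a^bG(u,u)\,du=\operatorname{tr}\big[P\,(\Phi(S+b)-\Phi(S+a))\big],$$

which is (3).

Conversely, (3) in dimension one says that $\Phi$ is convex. Next take $S=\operatorname{diag}(x,y)$ with $x\ne y$, and $b=-a=\epsilon$. Let $C$ have zero diagonal and off-diagonal entries $\epsilon$. The eigenvalues of $S+C$ are $x+\epsilon^2/(x-y)$ and $y-\epsilon^2/(x-y)$, up to $O(\epsilon^4)$. The terms of order $\epsilon^2$ in (3) give

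$$\frac{\Phi'(x)-\Phi'(y)}{x-y}\le\frac{\Phi''(x)+\Phi''(y)}2.$$

If the continuous function $\Phi''$ were not convex, it would lie strictly above its chord throughout the interior of some interval. That would contradict this inequality. ∎

## 3 Potential-Based Updates

In round $t$ the algorithm announces a range $a_t<0<b_t$, a target edge $r_t\in(0,b_t)$ and a density matrix $W_t$. It receives a symmetric matrix $C_t$ with

$$a_tI\preceq C_t\preceq b_tI,\qquad \operatorname{tr}(W_tC_t)\ge r_t. \tag{4}$$

If the range covers all constraints and none of them qualifies, then $W_t$ satisfies every constraint to within $r_t$.

The algorithm maintains a symmetric matrix by $S_{t+1}=S_t+\alpha_tC_t$, where $\alpha_t>0$. Given a nonincreasing potential $\Phi_{t+1}$, it uses the matrix form of the boost-by-majority weights [7, 14], as in [9]:

$$M_t=\Phi_{t+1}(S_t+\alpha_ta_t)-\Phi_{t+1}(S_t+\alpha_tb_t),\qquad W_t=\frac{M_t}{\operatorname{tr}M_t}. \tag{5}$$

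The matrix $M_t$ is positive semidefinite. If it is zero, any $W_t$ may be used.

### 3.1 Progress in One Round

Let $\xi_t$ be the random variable with values in $\{a_t,b_t\}$ and mean $r_t$.

**Lemma 3.1** *If $\Phi_{t+1}$ is admissible and nonincreasing, then (4) and (5) imply*

$$\operatorname{tr}\Phi_{t+1}(S_{t+1})\le\mathbb E\operatorname{tr}\Phi_{t+1}(S_t+\alpha_t\xi_t).$$

**Proof** Apply (3) to $\alpha_tC_t$. The right side equals

$$\operatorname{tr}\Phi_{t+1}(S_t+\alpha_ta_t)-\frac{\operatorname{tr}[(C_t-a_t)M_t]}{b_t-a_t}.$$

By (4), the subtracted term is at least $\frac{r_t-a_t}{b_t-a_t}\operatorname{tr}M_t=\Pr(\xi_t=b_t)\operatorname{tr}M_t$. ∎

### 3.2 An Exponential Potential with a Bump

We will multiply $e^{-x}$ by a bump that narrows as the budget is spent. The heat kernel has the right height, but it leaves no room for discretization errors. We add a small heavy-tailed correction. Perturbed self-similar solutions serve a similar purpose in the study of controlled martingales [2].

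Let $g(y)=e^{-y^2/2}$, $h(y)=1/(1+y^2)$ and $\kappa=e^{-20}$. For $\tau\ge\tau_0$, put

$$\psi(\tau,x)=\tau^{-1/2}\big[(2-\omega)\,g(y)+\kappa\,\omega\,h(y)\big],\qquad y=\frac{x}{\sqrt\tau},\quad\omega=\Big(\frac{\tau_0}{\tau}\Big)^{1/4}.$$

Since $0<\omega\le1$,

$$\kappa\,\omega\,\tau^{-1/2}h(y)\le\psi(\tau,x)\le2\tau^{-1/2},\qquad\psi(\tau,0)\ge\tau^{-1/2}. \tag{6}$$

**Lemma 3.2** *There is an absolute constant $c_0\ge1$ such that the following hold for all $K\ge1$, $\tau_0=c_0K^2$ and $\tau\ge\tau_0$.*

*(a) The function $x\mapsto e^{-x}\psi(\tau,x)$ is admissible and strictly decreasing.*

*(b) If $\zeta$ has mean zero and variance $v$, and $|\zeta|\le K$, then $\mathbb E\,\psi(\tau,x+\zeta)\le\psi(\tau+v,x)$ for all $x$.*

**Proof** Write $\psi=2\tau^{-1/2}g(y)+\tau_0^{1/4}\tau^{-3/4}(\kappa h-g)(y)$. For $f\in\{g,h\}$ and fixed $k,l\ge0$, the function $|y^lf^{(l+k)}(y)|$ is at most a constant times $h(y)$. So there is an absolute constant $c_1\ge1$ with

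$$|\partial_\tau^j\partial_x^k\psi|\le c_1\,\tau^{-1/2-j-k/2}\,h(y)\qquad(j\le2,\ k\le4). \tag{7}$$

We take $c_0=(16c_1/\kappa)^2$.

(a) For $1\le k\le4$, (6) and (7) give

$$\frac{|\partial_x^k\psi|}{\psi}\le\frac{c_1}{\kappa\,\omega\sqrt\tau}\le\frac{c_1}{\kappa\sqrt{\tau_0}}\le\frac1{16}.$$

Hence $(-\partial_x)^k(e^{-x}\psi)=e^{-x}(1-\partial_x)^k\psi\ge e^{-x}\psi/16>0$. The cases $k=1,2,4$ prove (a).

(b) Let $\mathcal L=\partial_\tau-\frac12\partial_x^2$. Then

$$\mathcal L\big(\tau^{-\beta}f(y)\big)=\tau^{-\beta-1}\big(-\beta f-\tfrac12yf'-\tfrac12f''\big).$$

We have $yg'+g''=-g$, $yh'=2h^2-2h$ and $h''=6h^2-8h^3$. Therefore

$$\mathcal L\psi=\omega\,\tau^{-3/2}\Big[\frac g4+\kappa\Big(\frac h4-4h^2+4h^3\Big)\Big]\ge\frac\kappa8\,\omega\,\tau^{-3/2}h. \tag{8}$$

To check the inequality, note that $4h^2\le h/8$ when $h\le1/32$. Otherwise $y^2<31$, and then $g/4\ge4\kappa\ge4\kappa h^2$.

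Taylor's formula in each variable gives

$$\psi(\tau+v,x)-\mathbb E\,\psi(\tau,x+\zeta)\ge v\,\mathcal L\psi(\tau,x)-\frac{Kv}6\sup_{|x'-x|\le K}|\partial_x^3\psi(\tau,x')|-\frac{v^2}2\sup_{\tau\le\tau'\le\tau+v}|\partial_\tau^2\psi(\tau',x)|.$$

Since $v\le K^2\le\tau$, the factor $h$ in (7) is at most $3h(y)$ in the first supremum and at most $2h(y)$ in the second. The two remainders thus total at most $2c_1Kv\tau^{-2}h(y)$. Finally,

$$2c_1K\tau^{-1/2}=\frac{2c_1\omega^2}{\sqrt{c_0}}\le\frac{\kappa\omega}8,$$

so (8) absorbs them. ∎

## 4 Boosting by Majority for Matrices

### 4.1 Adaptive Steps

We use the step size that minimizes $\mathbb E\,e^{-\alpha\xi_t}$. The minimum is the factor $\rho_t$ of [17]. Omitting the index $t$,

$$\alpha=\frac1{b-a}\ln\frac{1-r/a}{1-r/b},\qquad\rho=\Big(1-\frac rb\Big)^{\frac b{b-a}}\Big(1-\frac ra\Big)^{\frac{-a}{b-a}}. \tag{9}$$

Round $t$ is charged $v_t=\alpha_t^2|a_t|b_t$.

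The algorithm has parameters $V>0$, $K\ge1$, $\eta\in[0,1]$ and $\theta\in\mathbb R$, and a positive definite $W_0$ of trace one. It starts from $S_1=-\log W_0-\theta I$. It may choose $a_t,b_t,r_t$ adaptively, subject to $\alpha_t(b_t-a_t)\le K$. It stops as soon as $\sum_tv_t\ge V$. Its weights are given by (5) with

$$\Phi_t(x)=e^{-x}\Big[1-\eta+\eta\,\frac{\sqrt{\tau_1}}2\,\psi(\tau_t,x)\Big],\qquad\tau_t=(c_0+1)K^2+V-\sum_{s<t}v_s. \tag{10}$$

Since $v_t\le K^2$, we always have $\tau_t\ge\tau_0=c_0K^2$. By Lemma 3.2(a), each $\Phi_t$ is admissible and strictly decreasing, so each $W_t$ is positive definite.

**Theorem 4.1** *In every run of this algorithm, after each completed round $T$,*

$$(1-\eta)\,D_T+\frac\eta2\sqrt{\frac{\tau_1}{\tau_{T+1}}}\;\mathrm{err}_T\le\prod_{t=1}^T\rho_t. \tag{11}$$

*If round $T$ spends the budget, then (2) holds with $c=1/(2\sqrt{c_0+1})$.*

**Proof** Fix a round and omit its index. Let $q$ be the distribution on $\{a,b\}$ with mean zero. The likelihood ratio of $\xi$ to $q$ is $1-r/b$ at $a$ and $1-r/a$ at $b$. By (9),

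$$\Pr(\xi=z)\,e^{-\alpha z}=\rho\,q(z)\qquad\text{for }z\in\{a,b\}.$$

Let $\zeta=\alpha z$ with $z$ drawn from $q$. It has mean zero and variance $v_t$, and $|\zeta|\le K$. Lemma 3.2(b) now gives

$$\mathbb E\,\Phi_{t+1}(x+\alpha_t\xi_t)=\rho_t\,e^{-x}\Big[1-\eta+\eta\,\frac{\sqrt{\tau_1}}2\,\mathbb E\,\psi(\tau_{t+1},x+\zeta)\Big]\le\rho_t\,\Phi_t(x).$$

Summing over the eigenvalues of $S_t$ and applying Lemma 3.1, we get

$$\operatorname{tr}\Phi_{t+1}(S_{t+1})\le\rho_t\operatorname{tr}\Phi_t(S_t).$$

By (6), $\operatorname{tr}\Phi_1(S_1)\le\operatorname{tr}e^{-S_1}=e^\theta$. By (6) and Lemma 3.2(a), $e^{-x}\psi(\tau,x)\ge\tau^{-1/2}$ for $x\le0$. So $\operatorname{tr}\Phi_{T+1}(S_{T+1})$ is at least $e^\theta$ times the left side of (11), and (11) follows. When the budget is spent, $\tau_{T+1}\le(c_0+1)K^2$, while $\tau_1\ge V$. ∎

For $\eta=0$ we have $W_t\propto e^{-S_t}$, whatever $a_t,b_t,r_t$ are. These may then be read off the selected constraint, $K$ and $V$ may be arbitrarily large, and (11) is (1). For $\eta=1/2$, the bound on the dual objective is kept within a factor of two, and the error bound gains a factor of order $\sqrt V/K$. The constant $c$ from this proof is very small.

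For $\eta>0$, the matrix $W_t=W_t(r)$ depends on the target $r$, but the edges still need not be known in advance. Suppose the constraints form a finite list with eigenvalues in $[a,b]$. Let $\bar r$ be the target at which $\alpha(b-a)=K$, and let $m(r)$ be the largest violation of $W_t(r)$. Both $W_t(r)$ and $m(r)$ are continuous on $[0,\bar r]$, where $W_t(0)\propto-\Phi_t'(S_t)$.

- If $m(0)\le0$, then $W_t(0)$ is feasible.
- If $m(\bar r)\ge\bar r$, we take $r_t=\bar r$.
- Otherwise some $r_t\in(0,\bar r)$ satisfies $m(r_t)=r_t$, so it is the largest violation, as in DefiniteBoost.

All $W_t(r)$ share the eigenvectors of $S_t$, so one eigendecomposition per round suffices.

### 4.2 Fixed Steps

A known edge allows explicit constants. Let $[a_t,b_t]=[-1,1]$, $r_t=r\in(0,1)$, $\alpha_t=1$ and $S_1=0$. Given the number of rounds $T$ and a loss $\ell$, we use (5) with

$$\Phi_{T+1}=\ell,\qquad\Phi_t(x)=\mathbb E\,\Phi_{t+1}(x+\xi_t). \tag{12}$$

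Let $X$ be the sum of $T$ independent signs of mean $r$. To pass from admissible losses to the error, we use the cubic method of Eaton [6], Pinelis [13] and Bentkus [4]. The next lemma is known from their work, and we include its proof.

**Lemma 4.2** *Let $r\in[0,1)$, and let $z<T$ be a possible value of $X$. For some $s>0$,*

$$\mathbb E\,\big(1-(X-z)/s\big)_+^3\le\frac{2e^3}9\Pr(X\le z).$$

**Proof** Put $p=\Pr(X\le z)$ and $\mu=\frac12\ln(\Pr(X\le z+2)/p)>0$. The binomial distribution function is log-concave on its lattice. Hence $\Pr(X\le z+x)\le pe^{\mu x}$ for even integers $x$, and by rounding down for all real $x$. With $s=3/\mu$, the expectation equals

$$s^{-3}\int_0^\infty3u^2\Pr(X\le z+s-u)\,du\le\frac{6pe^{\mu s}}{(\mu s)^3}=\frac{2e^3}9\,p.\qquad∎$$

**Theorem 4.3** *Let $\ell$ be admissible and nonincreasing. After $T$ completed rounds, the update (5), (12) gives*

$$\frac1d\operatorname{tr}\ell\Big(\sum_{t=1}^TC_t\Big)\le\mathbb E\,\ell(X). \tag{13}$$

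*If $T$ is even and $\ell(x)=(1-x/s)_+^3$, with $s$ from Lemma 4.2 for $z=0$, then the fraction of nonpositive eigenvalues of $\sum_tC_t$ is at most*

$$\frac{2e^3}9\Pr(X\le0)\le\frac{3.6}{r\sqrt T}\,(1-r^2)^{T/2}. \tag{14}$$

**Proof** Every $\Phi_t$ in (12) is admissible and nonincreasing. By Lemma 3.1, $\operatorname{tr}\Phi_t(S_t)$ does not increase, and it starts at $d\,\mathbb E\,\ell(X)$. This proves (13). The cubic loss is nonnegative and is at least one on $(-\infty,0]$, so Lemma 4.2 gives the first bound in (14). For the second,

$$\Pr(X=-2k)=2^{-T}\binom T{T/2-k}(1-r^2)^{T/2}\Big(\frac{1-r}{1+r}\Big)^k.$$

Here $2^{-T}\binom T{T/2-k}\le\sqrt{2/(\pi T)}$, and the geometric series over $k\ge0$ sums to at most $1/r$. ∎

If $\ell$ is a nonnegative mixture of exponentials with $\ell(0)\ge1$, then $\mathbb E\,\ell(X)\ge\min_\beta\mathbb E\,e^{-\beta X}=(1-r^2)^{T/2}$. The gain in (14) therefore needs a wider class of potentials, which Lemma 2.1 supplies.

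**Corollary 4.4** *Let $d\ge2$ and $0<\epsilon<1$. Suppose the constraints are feasible and have eigenvalues in $[-1,1]$. Let $T$ be even, with*

$$T\ge\frac{2\ln d-\ln\ln d+3}{\epsilon^2}.$$

*Within $T$ rounds, the cubic update with $r=\epsilon$ finds a density matrix whose violations are all below $\epsilon$.*

**Proof** Otherwise all $T$ rounds are completed. Since $\epsilon^2T\ge\ln d$, the bound (14) is at most $3.6\,e^{-3/2}/d<1/d$. Then $\sum_tC_t$ is positive definite, which contradicts feasibility. ∎

### 4.3 Relation to Boosting

For diagonal matrices with entries $\pm1$, condition (4) describes a weak learner on $d$ examples. This special case already shows that our bounds cannot be improved by more than a constant. The argument follows Freund's lower bound [7]. It applies when the algorithm sees only the answers $C_t$, and an answer may be any matrix satisfying (4).

**Theorem 4.5** *Fix the range $[-1,1]$, edges $r_1,\dots,r_T\in(0,1)$ and $\delta>0$. For all sufficiently large $d$ and every deterministic algorithm, there are diagonal $\pm1$ answers satisfying (4) with the following properties.*

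*(a) The empirical distribution of the $d$ sign patterns is within $\delta$, in total variation, of the law of independent $\xi_1,\dots,\xi_T$.*

*(b) If all edges equal $r$, then every real combination $\sum_t\gamma_tC_t$ has a fraction at least $\frac12\Pr(X\le0)-\delta$ of nonpositive eigenvalues.*

*(c) If the steps (9) satisfy $\alpha_t\le1$ and $V=\sum_t\alpha_t^2\ge16$, then for every real combination this fraction is at least $\frac1{200\sqrt V}\prod_t\rho_t-\delta$.*

**Proof** Take a small $u>0$. Draw a $d\times T$ table of independent signs, with mean $r_t+u$ in column $t$. In round $t$, let $w$ be the diagonal of $W_t$. Answer with column $t$, after changing to $+1$ every entry with $w_i>u^3$.

Given the earlier columns, $\operatorname{tr}(W_tC_t)$ has mean at least $r_t+u$ and variance at most $u^3$. By Chebyshev's inequality, (4) fails in some round with probability at most $Tu<1/2$. For large $d$, with probability above $1/2$, the empirical distribution of the rows of the table is within $u$ of their law. That law is within $Tu$ of the law in (a), and at most $T/u^3$ rows are changed. Choosing $u$ small and then $d$ large proves (a).

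Put $R(\sigma)=\sum_t\alpha_t\sigma_t$, with $\alpha_t$ from (9). A sign pattern $\sigma$ has probability $2^{-T}e^{R(\sigma)}\prod_t\rho_t$. At least one of $\sigma$ and $-\sigma$ has nonpositive inner product with $\gamma$. Thus

$$\Pr\Big(\sum_t\gamma_t\xi_t\le0\Big)\ge\frac12\,\mathbb E\,e^{-|R|}\prod_t\rho_t,$$

where the expectation is over uniform $\sigma$. For equal edges the right side is $\Pr(X<0)+\frac12\Pr(X=0)$, which gives (b).

For (c), the Berry–Esseen theorem puts the distribution function of $R/\sqrt V$ within $\sum_t\alpha_t^3/V^{3/2}\le V^{-1/2}$ of the standard normal one. The normal mass of $[-x,x]$ is at least $0.68x$ for $0\le x\le1$. So $\Pr(|R|\le4)\ge0.72/\sqrt V$, and it remains to note that $0.36\,e^{-4}>1/200$. ∎

Part (c) matches Theorem 4.1 with $K=2$ and $\eta=1$. Part (b) shows that the first bound in (14) is optimal within a factor of nine. Part (a) shows that (13) is exactly the best dimension-free guarantee. For admissible nonincreasing losses, noncommuting constraints are thus no harder than commuting ones.

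A sharper analysis of DefiniteBoost could not have produced these bounds.

**Lemma 4.6** *Let $r\in(0,1)$ be rational and $T$ even. For some $d$, there are diagonal $\pm1$ answers of edge exactly $r$ on which DefiniteBoost, started at $I/d$, leaves a fraction at least $(1-r/2)(1-r^2)^{T/2}$ of nonpositive eigenvalues.*

**Proof** An answer has edge $r$ when its $-1$ entries carry weight $(1-r)/2$. The update divides their weights by $1-r$ and all other weights by $1+r$. All weights are rational, so a suitable $d$ permits the splits below.

We show that after each even number of rounds, the examples with nonzero margin $\sum_t\alpha_t[C_t]_{ii}$ have weight at most $r/2$. This holds at the start. Given that it holds, assign $-1$ to a set $A$ of zero-margin examples of weight $(1-r)/2$, and $+1$ to the rest. Afterwards $A$ has weight $1/2$, and the other formerly zero-margin examples have weight at least $(1-r)/2$.

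In the next round, assign $-1$ to a set $B$ of the latter examples of weight $(1-r)/2$, and $+1$ to the rest. Both $A$ and $B$ return to margin zero. The remaining examples have weight $r/(2+2r)\le r/2$.

After round $T$, a zero-margin example has weight $d^{-1}(1-r^2)^{-T/2}$, and the claim follows. ∎

## 5 Applications

**Learning kernels** The distance constraints of [17] have eigenvalues in $[-\gamma,1-\gamma]$, where $\gamma$ is the distance threshold. Let $0<\gamma\le1/4$, and use the target $r=\epsilon\gamma$ with $0<\epsilon\le1$. By (9), $\epsilon/2\le\alpha\le\ln3$. We may therefore take $K=2$, and each round is charged $v\ge\frac3{16}\epsilon^2\gamma$. Run the algorithm of Section 4.1 with $\eta=1$ and $V=Tv$. Either it finds a kernel matrix that meets every distance bound within a factor $1+\epsilon$, or

$$\mathrm{err}_T=O\Big(\frac{\rho^T}{\epsilon\sqrt{\gamma T}}\Big).$$

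The bound (1) gives $\rho^T$.

**Tail bounds** Let $Y_1,\dots,Y_T$ be symmetric martingale differences with eigenvalues in $[-1,1]$. Let $X$ be a sum of $T$ independent fair signs, and let $z<T$ be one of its possible values. Use the potentials (12) with $r=0$ and the cubic loss of Lemma 4.2. Taking conditional expectations in (3) shows that $\operatorname{tr}\Phi_t(Y_1+\dots+Y_{t-1})$ is a supermartingale. Hence

$$\Pr\Big(\lambda_{\min}\Big(\sum_tY_t\Big)\le z\Big)\le\frac{2e^3}9\,d\,\Pr(X\le z).$$

For increments bounded in norm, this replaces the exponential estimate in matrix tail bounds [1, 16] by the binomial tail itself, as Bentkus [4] did for scalars.

## 6 Conclusion

We characterized the $C^2$ potentials for which the key step in the analysis of DefiniteBoost remains valid. They are rich enough to carry boosting by majority over to noncommuting matrices, at the cost of a constant factor. With a preset budget and bounded steps, the error bound improves on the product $\prod_t\rho_t$ by the order of the square root of the budget. In the oracle model with eigenvalues in $[-1,1]$, no dimension-free bound can gain more than a further constant.
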